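# Post-Hoc Bias Scoring Needs One Score per Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Klochkov and Liu (2024) showed that the most accurate binary classifier under $K$ group-fairness constraints is a linear rule on $K$ bias scores, which come from auxiliary regressions. The rule uses only one linear combination of the scores, so one may hope to train far fewer. We determine how far the number can be reduced.

If the scores are trained in one round, as in a post-hoc method, nearly all $K$ are needed. With $o(K)$ exact scores and arbitrary post-processing, the best fair accuracy can be close to $1/2$ while the optimum is close to $1$. For every fixed number of adaptive rounds and every $\alpha>0$, even $K^{1-\alpha}$ scores and polynomially many validation examples leave a constant loss. With unrestricted rounds, the optimal loss with $T$ scores at tolerance $\delta$ is $1/(\delta T^{3/2})$ up to logarithmic factors, for $1/\delta\le T\lesssim K$. All three lower bounds allow randomization and arbitrary functions of the labels as regression targets.

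## 1 Introduction

A deployed classifier often has to treat many groups comparably without seeing who belongs to them. In-processing methods meet this requirement by repeated training. For example, the reduction of Agarwal et al. (2018) fits a sequence of classifiers, each aimed at the disparities left by the earlier ones. Post-processing methods train once and adjust the predictions afterwards (Hardt et al., 2016; Menon and Williamson, 2018).

Chen et al. (2024) proved that the second approach loses nothing under a composite criterion with $K$ constraints. Their method, Modification with Bias Scores (MBS), obtains one score for each constraint and fits a linear rule on a validation set. The number of scores is its main cost. It is the number of auxiliary functions to be learned and evaluated, and the dimension in which the rule is searched.

For a given distribution, one score would suffice: the optimal linear combination is itself a regression function. Its weights, however, are not known in advance. We therefore ask whether a method can manage with far fewer than $K$ scores, perhaps by using random combinations of the attributes, a nonlinear rule, or a few rounds of retraining.

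We make three contributions. First, we show that the count $K$ is optimal for post-hoc methods, even if the goal is only to beat a coin flip by a constant. Second, we show that no fixed number of rounds gives a polynomial saving at every constant accuracy. Third, we find the optimal trade-off between accuracy and the number of scores when the rounds are unrestricted. In particular, $O((\log K)^{2/3})$ adaptive scores suffice on the problems behind the first two results. The saving is therefore large, but it requires giving up the post-hoc design. Section 4 discusses the closest earlier work.

### 1.1 Preliminaries

Let $X$ be the input, $Y\in\{\pm1\}$ the label, and $A$ the sensitive information. A randomized classifier is a function $h(X)\in[-1,1]$ that predicts $+1$ with probability $(1+h)/2$. Inner products and norms of functions are those of $L^2(X)$.

Constraint $k$ compares two disjoint events $E_k,E_k'$ determined by $(Y,A)$, whose probabilities are known. Put
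$$
D_k=\frac12\left(\frac{\mathbf 1_{E_k}}{\Pr(E_k)}-\frac{\mathbf 1_{E_k'}}{\Pr(E_k')}\right),\qquad m=\mathbb E[Y\mid X],\qquad g_k=\mathbb E[D_k\mid X].
$$
The positive rates on $E_k$ and $E_k'$ differ by $\langle h,g_k\rangle$. The accuracy and the composite criterion are
$$
Acc(h)=\tfrac12\bigl(1+\langle h,m\rangle\bigr),\qquad CC(h)=\max_{k\le K}|\langle h,g_k\rangle|.
$$
We call $h$ *$\delta$-fair* if $CC(h)\le\delta$. It is *$(\delta,\varepsilon)$-optimal* if, in addition, its accuracy is within $\varepsilon$ of the best $\delta$-fair accuracy.

In this notation the bias scores of Chen et al. are $2g_k/m$. Together with $m$, the $K$ functions $g_k$ always support an optimal classifier, since replacing $h$ by $\mathbb E[h\mid m,g]$ changes neither $Acc$ nor $CC$.

## 2 Number of scores in a fairness-constrained classifier

A *target* is any real function $\varphi(Y,A)$, and its *score* is $\mathbb E[\varphi\mid X]$. A target is *linear* if it is a linear combination of $Y,D_1,\dots,D_K$.

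An *$r$-round method with $T$ scores and validation size $N$* starts with the score $m$, which is free. In each round it chooses some targets, at most $T$ in total, and their exact scores become available. Before the first round and after every round, it receives a fresh sample of $N$ examples. Each example shows $(Y,A)$ and the values of all available scores. The method finally outputs a classifier that is a function of the scores.

The method may be randomized and computationally unbounded. Like MBS, it sees $X$ only through the scores. We call it *linear* if all its targets are linear; its final rule is still arbitrary. MBS is a linear one-round method with $T=K$. The reduction of Agarwal et al. with a Bayes optimal oracle is also a linear method, since each call returns the sign of one linear score.

The hard problems are of two kinds.

**Example 1 (Overlapping attributes).** There are $K$ balanced attributes $A_k\in\{\pm1\}$, and Demographic Parity is imposed for each. Here $D_k=A_k$.

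**Example 2 (Stratified attribute).** The sensitive information is a pair $(J,\sigma)$. The stratum $J$ is uniform on $\{1,\dots,K\}$ and independent of $(X,Y)$. The attribute $\sigma\in\{\pm1\}$ is balanced in each stratum. Constraint $k$ is Demographic Parity within stratum $k$, so $g_k=\mathbb E[\sigma\mid X,J=k]$. An overlapping problem gives a stratified one with the same $m$ and $g$ if we record only $(J,A_J)$.

In both examples $|g_k|\le1$. In all our constructions, $Y$ is independent of the sensitive information given $X$. In a stratified problem, we can expand $\varphi$ in $1,Y,\sigma,Y\sigma$ on each stratum. This shows that every score has the form
$$
a_0+a_1m+w\cdot g+m\,(w'\cdot g), \tag{1}
$$
with coefficients determined by $\varphi$. Linear targets give scores of this form in any problem.

**One round.** Our first result shows that MBS uses essentially the smallest possible number of scores.

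**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $\gamma\in(0,1/2]$, $\delta\le\gamma^5$, and all $K,T,N$. For every one-round method with $T$ scores, there is a stratified problem in which $Y$ is a function of $X$ and:*

1. *some classifier has $CC=0$ and accuracy $1-\gamma/2$;*
2. *with probability at least $1-T/K-\gamma^2$, every $\delta$-fair function of the scores has accuracy at most $1/2+C\gamma$.*

*The same holds for linear methods on overlapping problems.*

The tolerance does not depend on $K$, and more validation data does not help. In the construction, all constraints look alike in the labels. One of them has to be repaired on different individuals from the rest, and the variation of the other scores hides those individuals.

**A fixed number of rounds.** A second round can locate that exceptional constraint. However, exceptional constraints can be arranged in a tree, so that repairing one level forces violations at the next, and each level stays hidden until the level below has been scored.

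**Theorem 2.** *Fix $r\ge1$ and $\alpha\in(0,1)$. There is $\varepsilon=(2/\alpha)^{-O(r)}$ such that the following holds for all $\delta\le\varepsilon$ and all sufficiently large $K$. For every $r$-round method with $T\le K^{1-\alpha}$ and $N\le K^{1/\alpha}$, there is a stratified problem on which, with probability at least $0.99$, no function of the scores is $(\delta,\varepsilon)$-optimal.*

**Any number of rounds.** The last lower bound places no restriction on the rounds. Its hard problems satisfy the margin condition used in the sensitivity analysis of Chen et al.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $0<\delta\le1/4$, $T\ge1/\delta$ and $K\ge1600T$. For every method with $T$ scores and validation size $N$, there is a stratified problem with $|m|\ge1/4$ on which, with probability at least $1/2$, the output is not $(\delta,\varepsilon)$-optimal for*
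$$
\varepsilon=\frac{c}{\delta\,T^{3/2}\sqrt{\log(NT)}}.
$$
*The same holds for linear methods on overlapping problems.*

Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

## 3 Methodology

We now give a method that matches Theorem 3. Suppose that $0<\delta\le1$, that $\|g_k\|\le b$ for a known $b\ge1$, and that all groups have probability at least $p_0$. In both examples we can take $b=1$.

**The game.** Define $n=2K+1$ linear targets and offsets by
$$
\varphi_0=Y,\quad c_0=0,\qquad \varphi_{\pm k}=Y\mp\tfrac2\delta D_k,\quad c_{\pm k}=2.
$$
Let $F_j$ be the score of $\varphi_j$. For $z$ in the simplex $\Delta_n$, the function $Fz=\sum_jz_jF_j$ costs one score. Set $\mathcal L(h,z)=\langle h,Fz\rangle+c\cdot z$, so that
$$
\min_z\mathcal L(h,z)=\langle h,m\rangle-\tfrac2\delta\bigl(CC(h)-\delta\bigr)_+. \tag{2}
$$

**Adaptive scoring algorithm.** The method predicts each new score from the earlier ones. A good prediction allows a long step in the game, and a bad one is used to improve the predictor. This idea is due to Karmarkar et al. (2025, 2026). We combine it with a penalty on weights that exceed their running maxima.

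The parameters are
$$
q=T-1,\quad \Lambda=\log n,\quad \Gamma=\frac{3b}\delta,\quad \rho=\frac{20\Lambda}q,\quad \theta=\frac{404\,\Gamma\Lambda}q,\quad \eta=\frac1{\theta\sqrt q},\quad \lambda=\frac{\theta\sqrt q}\Lambda.
$$
We have $\|F_j\|\le\Gamma$ and $|\varphi_j|\le H:=1+1/(\delta p_0)$. Write $[\,\cdot\,]_s$ for clipping to $[-s,s]$, and put
$$
d(x,z)=\sum_j(\sqrt{x_j}-\sqrt{z_j})^2,\qquad \Psi_u(x)=\sum_j\int_0^{x_j}\bigl(\log(s/u_j)\bigr)_+\,ds.
$$
Start with uniform vectors $z=u$ and with the functions $y=0$ and $\hat F_j=0$. Train $Fz$, then repeat the following $q$ times.

1. For $z'\in\Delta_n$, define
$$
a(z')=\min\{1,(2-d(z',z)/\rho)_+\},\qquad h_{z'}=\bigl[y+\eta a(z')\bigl(Fz+\hat F(z'-z)\bigr)\bigr]_1.
$$
Let $\ell_j(z')$ be the validation average of $h_{z'}\varphi_j+c_j$. Choose $z'$ satisfying
$$
z'=\arg\min_{x\in\Delta_n}\Bigl\{\tfrac{a(z')}{\lambda}\,\ell(z')\cdot x+\mathrm{KL}(x\|z)+\Psi_u(x)\Bigr\}. \tag{3}
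$$

2. Train $Fz'$, and let $e=(F-\hat F)(z'-z)$. Accept the step if the validation estimate of $\|e\|$ is at most $3\theta/2$, and reject it otherwise.

3. On acceptance, record $(a(z'),h_{z'},z')$. Then set $y\leftarrow[y+\eta a(z')Fz']_1$, $u\leftarrow\max(u,z')$ and $z\leftarrow z'$.

4. On rejection, set $\hat F_j\leftarrow[\hat F_j+\hat t_je]_H$ for every $j$. Here $\hat t_j$ is the validation estimate of $t_j=\mathbb E[(\varphi_j-\hat F_j)e]/\|e\|^2$.

Let $\bar h$ be the average of the recorded classifiers, weighted by the recorded values of $a$. Output $\bar h/(1+\varepsilon)$, where $\varepsilon=10\theta/\sqrt q$.

**Theorem 4.** *Let $T\ge2$. With validation size $N=\mathrm{poly}(T,1/\delta,1/p_0)\log(2K)$, this linear method uses $T$ scores. With probability at least $0.99$, its output is $(\delta,\varepsilon)$-optimal with*
$$
\varepsilon=O\!\left(\frac{b\log(2K)}{\delta\,T^{3/2}}\right).
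$$

The proof is in Appendix C. The algorithm can also be run at no further cost once all $K$ functions $g_k$ have been trained. Hence, for fixed $\delta\le1/4$, bounded $g_k$ and polynomial validation size, the optimal number of scores is $\min\{K,\varepsilon^{-2/3}\}$ up to logarithmic factors. We obtain a solution of (3) from Brouwer's theorem and make no claim about running time.

## 4 Related literature

Xian and Zhao (2024), Zeng et al. (2024) and Yang et al. (2025) give further characterizations of optimal fair classifiers, covering multiple classes, linear disparities and multiple attributes. Without access to the attributes, these rules rely on a full set of group-membership predictors. We know of no earlier lower bound on the number of such predictors. Agarwal et al. (2018) solve the fairness game with $O(\varepsilon^{-2}\log K)$ oracle calls when the multipliers are bounded. Their oracle returns a classifier from a given class, whereas ours returns a regression function.

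The exponent $2/3$ is known for matrix games accessed through matrix–vector products. Kornowski and Shamir (2026) prove the deterministic lower bound, Wu and Fang (2026) treat randomized algorithms, and Karmarkar et al. (2026) give the upper bound. Those lower bounds charge for products on both sides, so they do not give Theorem 3. A validation sample tests any nonlinear function of the scores against all constraints for free, and the labels themselves may reveal the correlations between scores.

Our Gaussian conditioning argument is in the style of Sun et al. (2019) and Braverman et al. (2020). In Theorem 4, the penalty $\Psi_u$ takes the place of the multi-point proximal method of Karmarkar et al. Theorems 1 and 2 draw on three familiar ideas: hiding a coordinate from a linear sketch in noise (Price and Woodruff, 2011), hiding dependence in a parity (Kearns, 1998), and revealing one pointer per round (Nisan and Wigderson, 1993).

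## 5 Conclusion

One score per constraint is the price of working post hoc. A fixed number of rounds cannot remove it, while unrestricted adaptation reduces the count to about $(\delta\varepsilon)^{-2/3}$ and no further.

Several questions remain. For $\delta=\varepsilon$, our bounds on the number of rounds needed to save a power of $K$ are far apart: the lower bound is logarithmic in $1/\varepsilon$ and the upper bound is polynomial. Our model does not cover rescoring earlier validation samples or targets that depend on earlier scores. For overlapping attributes we treat only linear targets. Finally, a uniform bound on the density of the scores, as assumed in the sensitivity analysis of Chen et al., may allow faster rates.

## A Proof of Theorems 1 and 2

Each of our lower bounds draws the problem at random. Averaging then gives a fixed problem with at least the same failure probability. The two proofs in this appendix use the following lemma, which is proved in A.3.

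**Lemma 1.** *Fix an integer $B\ge1$ and a finite family $\mathcal P$ of densities on $\mathbb R$ with smooth, compactly supported square roots. Let $U$ have independent coordinates. Suppose that those in a set $I$ lie in $[-\beta,\beta]$, and that the others have densities in $\mathcal P$. Let $\Pi$ be an orthogonal projection with $\sum_{i\in I}\Pi_{ii}\le\lambda<1$. Let $|\psi_i|\le1$ for $i\in I$, with $\mathbb E\psi_i(U_i)=0$ for at least $B$ indices. Then*
$$
\mathbb E\left|\mathbb E\Bigl[\prod_{i\in I}\psi_i(U_i)\Bigm|\Pi U\Bigr]\right|\le C(B,\mathcal P)\left(\frac{\beta^2\lambda}{1-\lambda}\right)^{B/2}.
$$

### A.1 The case of one round

**Construction.** Put $\beta=\gamma^3\le1/8$, and draw $j$ uniformly from $\{1,\dots,K\}$. Let $X=(Y,\xi,\xi',U)$ have independent components. The sign $Y$ is uniform, and the signs $\xi,\xi'$ have mean $\gamma$. The coordinates of $U\in\mathbb R^K$ are independent, with a fixed symmetric density supported in $[-1/2,1/2]$ whose square root is smooth. We arrange that
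$$
\begin{aligned}
&g_k=-\beta\gamma\ \text{ for all }k&&\text{if }Y=-1,\\
&g_j=\beta\xi',\qquad g_k=\beta\xi+U_k\ \text{ for }k\ne j&&\text{if }Y=1.
\end{aligned}
$$
Every $g_k$ has mean zero, so the attributes will be balanced.

If $Y=-1$, draw the attributes independently with the stated mean. If $Y=1$, draw a latent sign $\zeta$ together with $A_j$ from
$$
\Pr(\zeta,A_j\mid X)=\tfrac14\bigl(1+2\beta\xi\zeta+\beta\xi'A_j+\tfrac12\zeta A_j\bigr).
$$
Then draw the other $A_k$ independently with means $\zeta/2+U_k$. This gives the required $g$.

Given only $Y=1$, the law of $(\zeta,A_j)$ is $\frac14(1+2\beta\gamma\zeta)(1+\frac12\zeta A_j)$. Hence, given $Y=1$ and $\zeta$, all $K$ attributes are independent with mean $\zeta/2$. Since $m=Y$, the first validation sample is independent of $j$, and so are the chosen targets. This remains true in the stratified version.

**An accurate fair classifier.** Predict $Y$, but on $\{Y=\xi=\xi'=1\}$ flip the prediction with probability $4\gamma/(1+\gamma)^2$. The flipped mass is $\gamma/2$, and every $g_k$ has mean $\beta$ on it. Every disparity is therefore $\beta\gamma-2(\gamma/2)\beta=0$.

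**Functions of the scores.** By (1), the scores on $\{Y=1\}$ are functions of $\Pi g$, where $\Pi$ is a projection of rank at most $T$ that is independent of $j$. We have $\mathbb E[1-\Pi_{jj}]\ge1-T/K$ and $1-\Pi_{jj}\le1$. Thus $1-\Pi_{jj}\ge\gamma^2$ with probability at least $1-T/K-\gamma^2$.

On this event, let $h$ be any function of the scores. Condition on $Y=1$ and $\xi$, and subtract the known shift $\beta\xi$ from the coordinates $k\ne j$. Lemma 1, with $I=\{j\}$, $B=1$ and $\psi_j=(\xi'-\gamma)/2$, gives
$$
\bigl|\mathbb E[h(\xi'-\gamma)\mid Y=1]\bigr|\le2C_0\beta/\gamma=2C_0\gamma^2
$$
for an absolute constant $C_0$. If $h$ is $\delta$-fair, then
$$
\gamma^5\ge\langle h,g_j\rangle=\beta\gamma\langle h,m\rangle+\tfrac\beta2\,\mathbb E[h(\xi'-\gamma)\mid Y=1]\ge\gamma^4\langle h,m\rangle-C_0\gamma^5.
$$
So $\langle h,m\rangle\le(1+C_0)\gamma$, which proves Theorem 1. ∎

### A.2 The case of $r$ rounds

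Let $B$ be the smallest odd integer above $4/\alpha^2$. Let $\mu\ge1/B$ be the probability that $B-1$ uniform signs sum to zero, and put $s=-(-1)^{(B-1)/2}$. For uniform $x\in\{\pm1\}^B$, the majority function satisfies
$$
\mathbb E[\mathrm{Maj}(x)\,x_i]=\mu,\qquad \mathbb E\Bigl[-\mathrm{Maj}(x)\,s\prod_ix_i\Bigr]=\mu. \tag{4}
$$
To see this, average over one coordinate. Only ties among the other coordinates contribute, and at a tie their product is $-s$.

**Construction.** Take a complete $B$-ary tree with leaves at level $0$ and root at level $r$. Give each node $v$ its own pool of constraints, all pools having the same size $\Theta(K)$. Draw a hidden index $j_v$ from each pool, uniformly and independently. Implicit constants may depend on $r$ and $\alpha$.

The population consists of $P$ equally likely cells: an *anchor* cell, one cell for each internal node, and a *top* cell. The top cell serves as the parent of the root. Set
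$$
\nu=\frac{\mu}{8(3B)^r},\qquad\varepsilon=\frac\nu{2P}.
$$
Since $P\le B^r+2$, this $\varepsilon$ has the claimed size. Fix a symmetric density $p$ with smooth square root, supported on $\{1-\nu\le|u|\le1-\nu/2\}$. Let $\bar u=\int|u|p(u)\,du$.

The input $X$ consists of the cell, $m$ and $g$. Coordinates of $g$ not mentioned below are zero.

- In the anchor cell, $m$ is a uniform sign, and $g_{j_v}=\bar u\mu m$ for every leaf $v$.
- In the top cell, $m=0$, and the coordinates in the pool of the root are independent with density $p$.
- In the cell of an internal node $v$, we have $m=0$. The active coordinates are the pools of $v$ and of its children. Under the *null law* they are independent with density $p$. Let $I_v$ be the $B+1$ hidden indices in these pools. The actual law has density $1+s\prod_{i\in I_v}\operatorname{sign}g_i$ with respect to the null law.

Thus, in cell $v$, the signs $x_1,\dots,x_B$ at the children's hidden indices are uniform, and $\operatorname{sign}g_{j_v}=s\prod_ix_i$. The magnitudes are independent of the signs. Given $X$ and $J$, draw $Y$ and $\sigma$ independently with means $m$ and $g_J$. This is a stratified problem.

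**Step 1 (near-optimal classifiers use the root).** Consider the classifier equal to $m$ on the anchor, to $-\mathrm{Maj}(x)$ on each node cell, and to $-\mu\operatorname{sign}g_{j_{\rm root}}$ on the top cell. By (4), each hidden constraint receives $\bar u\mu/P$ from one cell and $-\bar u\mu/P$ from another. All other disparities vanish by symmetry. This classifier is exactly fair and has the Bayes accuracy $\frac12+\frac1{2P}$.

Now let $h$ be $(\delta,\varepsilon)$-optimal. Then $\mathbb E[hm\mid\text{anchor}]\ge1-\nu$. Let $o_v$ be the conditional mean of $hg_{j_v}$ in cell $v$, or in the anchor cell if $v$ is a leaf. Fairness gives
$$
o_v+\mathbb E[hg_{j_v}\mid\text{cell of the parent of }v]\le P\delta\le\nu. \tag{5}
$$

We claim that $o_v\ge\mu-e_l$ at level $l$, where $e_l=2\nu(3B)^l$. For leaves, $o_v\ge\mu(1-\nu)^2\ge\mu-2\nu$. Suppose the claim holds at level $l$, and let $v$ be at level $l+1$. By (5), $\mathbb E[hx_i\mid v]\le-\mu+e_l+2\nu$ for each $i$.

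The function $h+\mathrm{Maj}$ is zero or has the sign of $\sum_ix_i$, and $|\sum_ix_i|\ge1$. Therefore
$$
\mathbb E\bigl[|h+\mathrm{Maj}|\bigm|v\bigr]\le\mathbb E\Bigl[(h+\mathrm{Maj})\sum_ix_i\Bigm|v\Bigr]\le B(e_l+2\nu).
$$
By (4), $o_v\ge\mu-B(e_l+2\nu)-\nu\ge\mu-e_{l+1}$, which proves the claim. Since $e_r=\mu/4$, applying (5) to the root gives
$$
\mathbb E[hg_{j_{\rm root}}\mid\text{top}]\le-\mu/2. \tag{6}
$$

**Step 2 (an ideal run).** Number the validation samples $0,\dots,r$, so that sample $t$ follows round $t$. In the *ideal run*, sample $t$ uses the null law in all node cells of level above $t$. It then depends only on hidden indices of level at most $t$. Consequently, the targets of rounds $1,\dots,t$ are independent of all hidden indices of level at least $t$.

Outside the anchor we have $m=0$. By (1), the scores of rounds $1,\dots,t$ in a cell $v$ are functions of $\Pi_{v,t}g$. Here $\Pi_{v,t}$ is a projection of rank at most $T$ on the active coordinates, determined by the targets. Its diagonal entry at an independent uniform index from a pool has mean $O(T/K)$.

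Put $\lambda=K^{-\alpha/2}$. By Markov's inequality and a union bound, with probability $1-O(K^{-\alpha/2})$ the ideal run satisfies
$$
\sum_{i\in I_v}(\Pi_{v,t})_{ii}\le\lambda\quad\text{whenever }1\le t<\mathrm{level}(v),\qquad(\Pi_{{\rm top},r})_{j_{\rm root}j_{\rm root}}\le\lambda. \tag{7}
$$

**Step 3 (the real run).** Sample $0$ has the same law in both runs, because a label involves only one coordinate of $g$. Consider sample $t\ge1$, with the history fixed and the bounds in (7) for this $t$ in force. In a cell $v$ of level above $t$, the total variation distance between a real and an ideal example is at most
$$
\tfrac12\,\mathbb E_{\rm null}\left|\mathbb E_{\rm null}\Bigl[\prod_{i\in I_v}\operatorname{sign}g_i\Bigm|J,\sigma,\Pi_{v,t}g\Bigr]\right|.
$$
Given $(J,\sigma)$, the active coordinates remain independent under the null law. At most one density changes, to $(1+\sigma u)p(u)$, which also has a smooth square root. At least $B$ of the signs keep mean zero. Lemma 1 bounds the display by $O(\lambda^{B/2})$.

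Couple the two runs sample by sample. Except with probability
$$
O(K^{-\alpha/2})+O(NK^{-\alpha B/4})=o(1),
$$
they choose the same targets and (7) holds. On that event, apply Lemma 1 in the top cell with one factor $\psi(u)=u$. It gives $|\mathbb E[hg_{j_{\rm root}}\mid\text{top}]|=O(\sqrt\lambda)$ for every function $h$ of the scores. For large $K$ this rules out (6), which proves Theorem 2. ∎

### A.3 Proof of Lemma 1

Let $Q$ be the projection onto $\ker\Pi$. The eigenvalues of its principal block $Q_{II}$ are at least $1-\lambda$. For $i\in I$, the vector $Q_{\cdot I}Q_{II}^{-1}e_i$ lies in $\ker\Pi$ and agrees with $e_i$ on $I$. Write it as $e_i+c_i$, with $c_i$ supported outside $I$. Then
$$
\|c_i\|^2=(Q_{II}^{-1})_{ii}-1\le\frac\lambda{1-\lambda}.
$$

By approximation, it suffices to bound $\mathbb E[\Phi(U)\prod_i\psi_i(U_i)]$ when $\Phi$ is a smooth function of $\Pi U$ with $|\Phi|\le1$. Such a function satisfies $\partial_i\Phi=-\partial_{c_i}\Phi$.

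Label $B$ of the mean-zero indices $1,\dots,B$, and condition on the other coordinates in $I$. For $i\le B$, put $q_i(t)=\mathbb E[\psi_i(U_i)\mathbf 1\{U_i\le t\}]$. Then $\|q_i\|_1\le2\beta$, and $\mathbb E[\psi_i(U_i)\phi(U_i)]=-\int q_i\phi'$ for smooth $\phi$.

Apply this identity in the $B$ coordinates, replace each $\partial_i$ by $-\partial_{c_i}$, and integrate by parts outside $I$. If $f^2$ is the joint density outside $I$, we obtain
$$
\Bigl|\mathbb E\Bigl[\Phi\prod_i\psi_i\Bigr]\Bigr|\le(2\beta)^B\|\partial_{c_1}\cdots\partial_{c_B}f^2\|_1\le(2\beta)^B\sum_{S\subseteq\{1,\dots,B\}}\|\partial_Sf\|_2\,\|\partial_{S^c}f\|_2.
$$
Here $\partial_S=\prod_{i\in S}\partial_{c_i}$, and the norms use Lebesgue measure.

By Plancherel's theorem, $\|\partial_Sf\|_2^2=\mathbb E\prod_{i\in S}(c_i\cdot\Xi)^2$, where $\Xi$ has density $|\hat f|^2$. The coordinates of $\Xi$ are independent and symmetric, and their moments are bounded in terms of $\mathcal P$. Expanding the power gives $\mathbb E(c\cdot\Xi)^{2B}\le C\|c\|^{2B}$ in any dimension. Hölder's inequality then gives $\|\partial_Sf\|_2\le C'\prod_{i\in S}\|c_i\|$, and the lemma follows. ∎

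## B Proof of Theorem 3

Consider the following procedure for a matrix $W$ with $d$ rows. It starts with $v_0=e_1$ and observes $y_0=Wv_0$. At step $t$, it uses $y_0,\dots,y_{t-1}$ and private randomness to choose a unit vector $w_t$ orthogonal to $w_1,\dots,w_{t-1}$. Let $v_t$ be the normalized component of $W^\top w_t$ orthogonal to $v_0,\dots,v_{t-1}$. The procedure then observes $y_t=Wv_t$.

**Lemma 2.** *Let $W$ be a $d\times(d+1)$ standard Gaussian matrix, and let $q\le d/2$ and $c_0>0$. With probability at least $1-c_0-\sqrt{q/d}$, every $u\in V:=\operatorname{span}(v_0,\dots,v_q)$ satisfies $\|Wu\|_2\ge c_0|u_1|$.*

*Proof.* Run the procedure on a standard Gaussian matrix with $n\in\{d,d+1\}$ columns. Let $Q_t$ and $R_t$ project onto the orthogonal complements of $\{w_1,\dots,w_t\}$ and $\{v_0,\dots,v_t\}$. We claim that, given all vectors up to step $t$,
$$
W\overset{\rm law}=\sum_{s\le t}y_sv_s^\top+Q_tW'R_t,
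$$
where $W'$ is a fresh standard Gaussian matrix.

This is clear for $t=0$. Assume it at $t-1$. Then $R_{t-1}W^\top w_t$ is standard Gaussian in dimension $n-t$. It equals $\alpha_tv_t$ with $\alpha_t^2\sim\chi^2_{n-t}$, and it is independent of $Q_tW'R_{t-1}$. Splitting the latter matrix along $v_t$ proves the claim at $t$. It also shows that
$$
y_t=\alpha_tw_t+Q_t\xi_t,
$$
where $\alpha_t$ and $\xi_t\sim N(0,I_d)$ are independent of each other and of the past.

The law of $(y_0,\dots,y_q)$ therefore depends on $n$ only through the $\alpha_t$. With $\psi$ the digamma function, the sum of the two KL divergences between $\chi^2_k$ and $\chi^2_{k+1}$ is
$$
\tfrac12\bigl(\psi(\tfrac{k+1}2)-\psi(\tfrac k2)\bigr)\le\tfrac1k.
$$
Here $k=d-t\ge d/2$. By Pinsker's inequality, the two laws of $(y_0,\dots,y_q)$ are within $\sqrt{q/d}$ in total variation.

When $n=d$, the vectors $y_1,\dots,y_q$ lie in the span of columns $2,\dots,d$. The distance from the first column $y_0$ to that span has the law of $|N(0,1)|$. So $\operatorname{dist}(y_0,\operatorname{span}(y_1,\dots,y_q))<c_0$ has probability at most $c_0$. When $n=d+1$, it has probability at most $c_0+\sqrt{q/d}$. Finally, $Wu\in u_1y_0+\operatorname{span}(y_1,\dots,y_q)$ for every $u\in V$. ∎

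**Step 1 (construction).** Put $q=2T$, $d=800T$ and $\omega=(Nd)^{-10}$. Define $\tau$ by $(d+1)e^{-\tau^2/2}=\omega$, so that $1\le\tau=O(\sqrt{\log(NT)})$. For a centered Gaussian $\xi$ of variance at most one, both $\Pr(|\xi|>\tau)$ and $\mathbb E|\xi-[\xi]_\tau|$ are at most $e^{-\tau^2/2}$.

Draw $W$ as in Lemma 2, and let $M=W/(3\sqrt d)$. The bound $\Pr(\|W\|>\sqrt d+\sqrt{d+1}+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001) shows that $\|M\|\le1$ with probability at least $0.95$. We define the problem on this event.

Let $X=(S,Z)$, where $S$ is a uniform sign and $Z\sim N(0,I_{d+1})$ is independent of it. With $\kappa=1/(120\delta d)\le1$, set
$$
m=\frac S2+\frac{\kappa[Z_1]_\tau}{4\tau},\qquad g_{j,\pm}=2\delta S\pm\frac{[(MZ)_j]_\tau}{2\tau}\qquad(1\le j\le d).
$$
The remaining $K-2d$ attributes are independent uniform signs. We have $|m|\ge1/4$, $|g_{j,\pm}|\le1$ and $\mathbb Eg_{j,\pm}=0$. Given $X$, draw $Y$ with mean $m$, independently of everything else.

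The attributes must not reveal $MM^\top$. To arrange this, let
$$
G=MZ+(I-MM^\top)^{1/2}Z'
$$
with an independent standard Gaussian $Z'$. Then $G\sim N(0,I_d)$. Given $(X,G)$, draw independent signs $A^\circ_{j,\pm}$ with means $2\delta S\pm[G_j]_\tau/(2\tau)$.

Since $\mathbb E[G\mid X]=MZ$, the function $\mathbb E[A^\circ_{j,\pm}\mid X]$ is within $e^{-\tau^2/2}$ of $g_{j,\pm}$ in $L^1$. By maximal coupling given $X$, we can change $A^\circ_{j,\pm}$, with overall probability at most $e^{-\tau^2/2}$, into a sign $A_{j,\pm}$ whose conditional mean is exactly $g_{j,\pm}$. This defines the overlapping problem, and hence its stratified version.

**Step 2 (simulation).** In an *ideal run*, the method receives $A^\circ$ in place of $A$, and its scores are computed from (1) without clipping $MZ$. There are at most $T+1$ validation samples, and a real and an ideal example differ with probability at most $3\omega$. The two runs thus agree with probability at least $1-3\omega(T+1)N\ge0.95$.

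The procedure of Lemma 2 can simulate the ideal run in $q$ steps. By (1), each score is a known function of $S$, $Z_1$ and at most two forms $w\cdot MZ$. Orthonormalize these vectors $w$ and query them, adding arbitrary queries at the end if needed. Once $w\in\operatorname{span}(w_1,\dots,w_t)$, we have
$$
w\cdot MZ=\frac1{3\sqrt d}\sum_{s\le t}(w\cdot y_s)(v_s\cdot Z).
$$
The vector $(G,v_0\cdot Z,\dots,v_t\cdot Z)$ is centered Gaussian. Its two diagonal covariance blocks are identities, and its cross-covariances are $y_s/(3\sqrt d)$. The procedure can therefore sample it and generate ideal validation examples.

By Lemma 2 with $c_0=1/20$, except with probability $0.1$ we have
$$
\|Mu\|_\infty\ge\frac{\|Wu\|_2}{3d}\ge\frac{|u_1|}{60d}\qquad\text{for all }u\in V. \tag{8}
$$

**Step 3 (the output).** Suppose that the runs agree, that (8) holds, and that the output $h$ is $\delta$-fair. Let $h^\circ$ be the same rule applied to the ideal scores. It depends only on $S$ and the projection of $Z$ onto $V$, so $u:=\mathbb E[h^\circ Z]$ lies in $V$. Put $a=\mathbb E[h^\circ S]$.

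Replacing $h$ by $h^\circ$ and removing the clipping changes $\langle h,m\rangle$ and each $\langle h,g_{j,\pm}\rangle$ by at most $3\omega$. Hence
$$
2\delta a+\frac{\|Mu\|_\infty}{2\tau}\le\delta+3\omega,\qquad\langle h,m\rangle\le\frac a2+\frac{\kappa u_1}{4\tau}+3\omega.
$$
By (8), $\|Mu\|_\infty/(8\tau\delta)\ge\kappa|u_1|/(4\tau)$. Substituting the first inequality into the second gives
$$
\langle h,m\rangle\le\tfrac14+2\omega/\delta. \tag{9}
$$

**Step 4 (the optimum).** Let $v$ be a unit vector in $\ker W$ with $v_1\ge0$. Up to sign it is uniform on the sphere, so $v_1\ge1/(20\sqrt{d+1})$ with probability at least $0.95$.

Take $h^*=(S+\operatorname{sign}(v\cdot Z))/2$. Since $v\cdot Z$ is independent of $MZ$, we have $\langle h^*,g_{j,\pm}\rangle=\delta$. Thus $h^*$ is $\delta$-fair, and
$$
\langle h^*,m\rangle\ge\frac14+\frac\kappa{8\tau}\Bigl(\sqrt{2/\pi}\,v_1-\omega\Bigr).
$$
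Since $\omega=(Nd)^{-10}$, this exceeds the bound (9) by at least $c'/(\delta\tau d^{3/2})$ for an absolute $c'>0$. The excluded events have total probability at most $1/4$, which proves Theorem 3. ∎

## C Proof of Theorem 4

**Step 1 (the algorithm is well defined).** The objective in (3) is strictly convex, and its linear term is continuous in $z'$. Its minimizer is therefore continuous in $z'$, and Brouwer's theorem gives a solution. The KL term makes all its coordinates positive.

If $a(z')=0$, the minimizer would be $z$, because $z\le u$. This is impossible, since $a(z)=1$. So every proposal has $d(z',z)<2\rho$, and either $a(z')=1$ or $d(z',z)>\rho$.

Split each validation sample in two. Use one half for the acceptance test and the update of $\hat F$, and the other half for the next proposal. We need the following to hold throughout:

- $\ell_j(z')$ is within $\theta/(4\sqrt q)$ of $\langle h_{z'},F_j\rangle+c_j$, for all $j$ and $z'$;
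- accepted steps have $\|e\|\le2\theta$, and rejected steps have $\|e\|\ge\theta$;
- on rejection, $|\hat t_j-t_j|\,\|e\|\le\Gamma/\sqrt q$ for all $j$.

Since $|e|\le4H$, the last two follow from Hoeffding's inequality. For the first, every $h_{z'}$ has the form $[y+sFz+\hat Fv]_1$ with $|s|\le\eta$ and $\|v\|_1\le2\eta$. The contraction inequality and Massart's lemma bound the expected uniform error by $O((H+\eta H^2)\sqrt{\Lambda/N})$ for each $j$. McDiarmid's inequality gives concentration. We have $\theta\ge1/q$ and $\eta\le\sqrt q$, so a union bound shows that the stated $N$ suffices for probability $0.99$.

**Step 2 (the penalty is exact).** Let $h^*$ be an optimal $\delta$-fair classifier, and put $V^*=\langle h^*,m\rangle$. By (2), $\mathcal L(h^*,z)\ge V^*$ for all $z$.

For any $h$, let $x=(CC(h)-\delta)_+/\delta$. The classifier $h/(1+x)$ is $\delta$-fair, so $V^*\ge\langle h,m\rangle-x$. Therefore
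$$
\operatorname{gap}(h):=V^*-\min_z\mathcal L(h,z)=V^*-\langle h,m\rangle+2x\ge x\ge0.
$$
If $\operatorname{gap}(\bar h)\le\varepsilon$, then $\bar h/(1+\varepsilon)$ is $\delta$-fair, and its inner product with $m$ is at least $V^*-2\varepsilon$. It is then $(\delta,\varepsilon)$-optimal. It remains to bound $\operatorname{gap}(\bar h)$.

**Step 3 (accepted steps).** Index the accepted steps by $t$. Clipping is the $L^2$ projection onto the set of classifiers. The projection inequalities for $h_t$ and $y_t$ give the usual extragradient estimate (Nemirovski, 2004):
$$
\eta a_t\langle Fz_t,h^*-h_t\rangle\le\tfrac12\|h^*-y_{t-1}\|^2-\tfrac12\|h^*-y_t\|^2+\tfrac12\eta^2a_t^2\|e_t\|^2.
$$
Summing gives
$$
\sum_ta_t\langle Fz_t,h^*-h_t\rangle\le\frac1{2\eta}+2\eta q\theta^2=\tfrac52\theta\sqrt q. \tag{10}
$$

For any $x\in\Delta_n$, the optimality condition in (3) reads
$$
a_t\,\ell_t\cdot(z_t-x)=\lambda\Bigl(\log\frac{z_t}{z_{t-1}}+\log\frac{u_t}{u_{t-1}}\Bigr)\cdot(x-z_t).
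$$
Let $\mathcal E=\sum_t\mathrm{KL}(z_t\|z_{t-1})$, and let $\mathcal U$ be the final value of $\|u\|_1$. By the three-point identity for KL, the first logarithm contributes at most $\lambda(\Lambda-\mathcal E)$ to the sum over $t$.

For the second logarithm, $\sum_tx\cdot\log(u_t/u_{t-1})\le\Lambda$, because every coordinate of $u$ stays in $[1/n,1]$. Also, $z_t$ and $u_t$ agree wherever $u$ increases, so
$$
z_t\cdot\log(u_t/u_{t-1})\ge\|u_t\|_1-\|u_{t-1}\|_1.
$$
The second logarithm thus contributes at most $\lambda(\Lambda-\mathcal U+1)$.

The errors in $\ell_t$ add at most $\theta\sqrt q/2$. Now add (10), use $\theta\sqrt q=\lambda\Lambda$, and choose $x$ to minimize $\mathcal L(\bar h,x)$. This gives
$$
0\le\Bigl(\sum_ta_t\Bigr)\operatorname{gap}(\bar h)\le\lambda\bigl(5\Lambda-\mathcal E-(\mathcal U-1)\bigr). \tag{11}
$$
Hence $\mathcal E\le5\Lambda$ and $\mathcal U\le6\Lambda$. Both bounds are trivial if no step is accepted. Since $d\le\mathrm{KL}$, at most $5\Lambda/\rho=q/4$ accepted steps have $a_t<1$.

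**Step 4 (rejected steps).** At rejection $i$, put $\alpha_{ij}=\langle F_j-\hat F_j,e_i\rangle/\|e_i\|$. The update lowers $\|F_j-\hat F_j\|^2$ by at least $\alpha_{ij}^2-\Gamma^2/q$. Clipping can only help, since $|F_j|\le H$. Therefore $\sum_i\alpha_{ij}^2\le2\Gamma^2$ for every $j$.

Let $s_{ij}=\sqrt{z_j'}-\sqrt{z_j}$ at rejection $i$. By Step 1, $\sum_{i,j}s_{ij}^2\le2\rho q=40\Lambda$. We also have $\|e_i\|=\sum_j\alpha_{ij}(z_j'-z_j)$ and $z_j'-z_j=2\sqrt{z_j}\,s_{ij}+s_{ij}^2$. The current $z$ is bounded by the final $u$, so the Cauchy–Schwarz inequality gives
$$
\sum_i\|e_i\|\le2\sqrt{2\Gamma^2\mathcal U}\,\sqrt{40\Lambda}+\sqrt2\,\Gamma\cdot40\Lambda\le101\,\Gamma\Lambda=\frac{\theta q}4.
$$
Each rejection has $\|e_i\|\ge\theta$, so there are at most $q/4$ rejections.

At least $q/2$ steps are therefore accepted with $a_t=1$. By (11), $\operatorname{gap}(\bar h)\le10\theta/\sqrt q=\varepsilon$, and Step 2 completes the proof. ∎
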